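\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\W{\mathcal{W}}
\newcommand\F{\mathfrak{F}[w]}
\newcommand\ceil[1]{\left\lceil #1 \right\rceil}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Diameter of Functional Equivalence Classes\\
of Reducible Hyperbolic Tangent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neural network with more hidden units than its function requires can be
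rearranged continuously while that function stays fixed.
For single-hidden-layer hyperbolic tangent networks, Farrugia-Roberts (2023)
showed that one redundant unit is enough to join any two equivalent parameters
by a piecewise linear path of equivalent parameters, and that 7 linear segments
suffice when at least half of the units are redundant. The general trade-off
between redundancy and path length was left open.

In this paper, we determine this trade-off exactly. If a network has $h$ hidden
units and its function requires $r<h$ of them, then its functional equivalence
class has a diameter of exactly $4\lceil r/(h-r)\rceil+3$ linear segments.
We also determine the distance between any two given members of the class up to
an absolute additive constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many different parameters of a neural network can implement the same function.
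Together they form a \emph{functional equivalence class}, on which every loss
that depends only on the network's outputs is constant. Paths within such a
class are therefore level paths in the loss landscape, whatever the data.

For single-hidden-layer hyperbolic tangent networks, the shape of the class
depends on the \emph{rank} $r$, the least number of hidden units that can
implement the function. When $r$ equals the number $h$ of available units, the
class is a finite set \citep{Sussmann1992}. When $r<h$, the parameter is called
\emph{reducible}, and \citet[Theorems~6.1 and~6.3]{FR2023} proved that the class
is connected by piecewise linear paths, with at most 7 segments needed if
$r\leq h/2$.

These results do not say whether 7 is optimal, or how many segments are needed
when $h/2<r<h$. \citet[\S7]{FR2023} asked how the length of a shortest path
depends on the rank and on the permutation of the units. The main obstacle is the
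lower bound. A path need not move units one at a time: groups of units whose
contributions cancel can travel together, and this gives real shortcuts
(Remark~\ref{rem:shortcut}).

In this paper, we answer the question through the following contributions.
\begin{enumerate}
\item
In Section~\ref{sec:segments}, we describe how units can move along an arbitrary
linear segment within a functional equivalence class.

\item
In Section~\ref{sec:tracking}, we convert any piecewise linear path in the class
into a product of transpositions, and we bound the number of transpositions in
terms of the length of the path.

\item
We prove that the class of every reducible parameter has diameter exactly
\[
    4\ceil{\frac{r}{h-r}}+3
\]
(Theorem~\ref{thm:diameter}). In particular, the bound of 7 is attained whenever
$1\leq r\leq h/2$ and fails whenever $r>h/2$. With a single redundant unit, the
diameter is $4h-1$.

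\item
We determine the distance between any two equivalent reducible parameters to
within 5 segments, in terms of the cycle structure of the rearrangement that
relates them (Theorem~\ref{thm:distance}).
\end{enumerate}
Section~\ref{sec:discussion} considers consequences and limitations.
Appendix~\ref{apx:multidim} shows that the results hold unchanged for any number
of inputs and outputs.

\section{Related Work}
\label{sec:related}

\citet{Sussmann1992} proved that an irreducible hyperbolic tangent network with
one hidden layer is determined by its function, up to permuting and negating its
units. \citet{Albertini1993} and \citet{Fefferman1994} obtained identifiability
results for other nonlinearities and for deeper networks. We borrow their
technique of examining complex poles in Lemma~\ref{lem:independence}.

The closest work to ours is that of \citet{FR2023}, who characterised the classes
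of reducible parameters and proved the connectivity results quoted above.
Earlier, \citet{Fukumizu2000} described ways to add a unit without changing a
network's function, and \citet{Simsek2021} showed, in a setting without negation
symmetry, that the parameters obtained by adding units form a connected union of
affine subspaces. Both \citet{Simsek2021} and \citet{FR2023} build paths by
copying a unit into an unused one. Our upper bounds are schedules for this same
operation (see Remarks~\ref{rem:seven} and~\ref{rem:alias}).

Segment counts also appear in the study of mode connectivity.
\citet{Kuditipudi2019} join ReLU networks that tolerate the removal of half of
their units by low-loss paths with a constant number of segments. For two-layer
ReLU networks with fixed output weights and an orthonormal teacher of width $M$,
\citet{Lin2024} join any two global minima by four segments once the student has
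width at least $2M-1$. These are upper bounds for networks with roughly twice the
necessary width or more. We know of no earlier lower bound on the diameter of the
classes studied here.

\section{Preliminaries}
\label{sec:prelims}

We adopt the setting of \citet{FR2023}. A parameter with $h$ hidden units is a
vector $w=(a_1,b_1,c_1,\ldots,a_h,b_h,c_h,d)$ in $\W_h=\R^{3h+1}$, and it
implements the function
\[
    f_w(x)=d+\sum_{i=1}^h a_i\tanh(b_ix+c_i),\qquad x\in\R.
\]
Its functional equivalence class is $\F=\{v\in\W_h : f_v=f_w\}$. Its rank is the
least $r\geq0$ such that some member of $\W_r$ implements $f_w$.

We call $a_i$ the \emph{outgoing weight} of unit $i$, the pair $p_i=(b_i,c_i)$
its \emph{position}, and the set $\{p_i,-p_i\}$ its \emph{site}. Since $\tanh$ is
odd, units sharing a site have the same activation up to sign.

Throughout, we fix a reducible $w\in\W_h$ and put
\[
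    r=\rank(w),\qquad k=h-r\geq1.
\]
We also fix a representation
\begin{equation}
    \label{eq:features}
    f_w(x)=\delta+\sum_{j=1}^r\alpha_j\tanh(\beta_jx+\gamma_j).
\end{equation}
Because $r$ is minimal, all $\alpha_j$ and $\beta_j$ are nonzero and the sites
$\{\pm(\beta_j,\gamma_j)\}$ are distinct. By oddness we may take $\beta_j>0$.
We call the $r$ terms of the sum \emph{features}.

A \emph{chain of length $L$} is a sequence $v^0,\ldots,v^L$ such that, for
$t=1,\ldots,L$, the straight segment from $v^{t-1}$ to $v^t$ lies in $\F$. We
call this \emph{segment $t$}, and we refer to $v^t$ as \emph{time $t$}.
Consecutive points may coincide, so a chain can be padded to any greater length.
The distance $\dist(v,v')$ is the least length of a chain from $v$ to $v'$, and
$\diam\F$ is the supremum of the distance over $v,v'\in\F$. These are the
distance and diameter of \citet{FR2023}.

\section{Linear Segments}
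\label{sec:segments}

To bound distances from below, we need to know what a single segment can do.
Outgoing weights vary along a segment, so we need a version of Sussmann's
independence property that allows affine coefficients.

\begin{lemma}
\label{lem:independence}
Let $(b_1,c_1),\ldots,(b_q,c_q)\in\R^2$ be distinct up to sign, with every
$b_i\neq0$. Let $A_0,\ldots,A_q:\R\to\R$ be affine functions. If
\[
    A_0(x)+\sum_{i=1}^q A_i(x)\tanh(b_ix+c_i)=0
\]
on an interval of positive length, then every $A_i$ is identically zero.
\end{lemma}

\begin{proof}
By oddness, assume every $b_i>0$. The left-hand side is meromorphic on
$\mathbb{C}$, so it vanishes identically. Suppose that $A_i\not\equiv0$ for some
$i\geq1$, and choose such an $i$ with $b_i$ largest. Term $i$ has a pole at
$\zeta=(-c_i+\mathrm{i}\pi/2)/b_i$, because $A_i$ has no non-real zero. The poles
of any other nonzero term $l\geq1$ have real part $-c_l/b_l$ and imaginary part
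of absolute value at least $\pi/(2b_l)\geq\pi/(2b_i)$. So term $l$ can have a
pole at $\zeta$ only if $b_l=b_i$ and $c_l=c_i$, which is excluded. The sum
therefore has a pole at $\zeta$, a contradiction. Hence $A_1,\ldots,A_q$ vanish,
and then so does $A_0$.
\end{proof}

\begin{definition}[Convoy]
Consider a segment $v(s)$, parametrised affinely by $s\in[0,1]$. A unit $i$ is
\emph{stationary} if its position $p_i(s)$ is constant, and \emph{moving}
otherwise. Units $i$ and $l$ belong to the same \emph{convoy} if
$p_i\equiv p_l$ or $p_i\equiv-p_l$ as functions of $s$.
\end{definition}

The convoys partition the units. The members of a convoy share a site at every
$s$, and they are either all stationary or all moving. Note that a unit
travelling from $p\neq0$ to $-p$ is moving, although it ends at its original site.

For each convoy $C$, let $p_C=(b_C,c_C)$ be the position of one of its members,
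and choose signs $\varepsilon_i$ with $p_i\equiv\varepsilon_ip_C$ for $i\in C$.
The convoy contributes $A_C(s)\tanh(b_C(s)x+c_C(s))$ to $f_{v(s)}(x)$, where
$A_C=\sum_{i\in C}\varepsilon_ia_i$ is affine in $s$.

\begin{lemma}
\label{lem:segment}
On any segment contained in $\F$,
\begin{enumerate}[label=(\roman*)]
\item for each feature $j$ there is exactly one stationary convoy $C$ at the site
of $j$, and it satisfies $\sum_{i\in C}\sign(b_i)\,a_i\equiv\alpha_j$; and
\item every moving convoy $C$ satisfies $A_C\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all but finitely many $s$, distinct convoys have distinct sites, no moving
convoy is at the site of a feature, and $b_C(s)\neq0$ for every convoy with
$b_C\not\equiv0$. Fix such an $s$, and expand $f_{v(s)}-f_w=0$ in convoys and
features. Two terms share a site only if one is a feature and the other is a
stationary convoy at its site, and by definition there is at most one stationary
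convoy at each site. Combine these pairs of terms and apply
Lemma~\ref{lem:independence} in the variable $x$, with constant coefficients.
Since $\alpha_j\neq0$, a stationary convoy at the site of $j$ must exist, and the
equation in (i) holds at $s$. Every other convoy with $b_C\not\equiv0$ has
$A_C(s)=0$. These equations are affine in $s$, so they hold for all $s$.

It remains to treat the moving convoys with $b_C\equiv0$. What is left of the
identity $f_{v(s)}=f_w$ is
\[
    d(s)-\delta+\sum_{C\,:\,b_C\equiv0}A_C(s)\tanh(c_C(s))=0,
    \qquad s\in[0,1].
\]
The stationary convoys contribute an affine function of $s$. For the moving
convoys, the functions $c_C$ are affine, nonconstant, and distinct up to sign.
Lemma~\ref{lem:independence}, now in the variable $s$, gives $A_C\equiv0$ for
each of them.
\end{proof}

Thus every feature is supported by stationary units in every segment. The
supporting units may change completely from one segment to the next. The next
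lemma shows that such a change requires other units to share sites both before
and after it.

\begin{definition}[Relay]
Given a chain $v^0,\ldots,v^L$ and a time $0<t<L$, a \emph{relay} for feature $j$
at time $t$ is a sequence of distinct units $y_0,\ldots,y_{2\ell}$, with
$\ell\geq0$, all at the site of $j$ at time $t$, such that
\begin{enumerate}[label=(\alph*)]
\item $y_0$ is stationary in segment $t$, and $y_{2\ell}$ is stationary in
segment $t+1$; and
\item for $0\leq i<\ell$, the units $y_{2i},y_{2i+1}$ share a site at time $t+1$,
and the units $y_{2i+1},y_{2i+2}$ share a site at time $t-1$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:relay}
Every feature has a relay at every time $0<t<L$.
\end{lemma}

\begin{proof}
Fix a feature $j$ and form a bipartite multigraph as follows. The left vertices
are the convoys of segment $t$ that end at the site of $j$. The right vertices
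are the convoys of segment $t+1$ that start there. Each unit $i$ at this site at
time $t$ is an edge joining its two convoys, with weight $\sign(b_i)\,a_i$
evaluated at $v^t$.

By Lemma~\ref{lem:segment}, each side has exactly one stationary vertex, where
the edge weights sum to $\alpha_j$. At any other vertex $C$ they sum to
$\pm A_C=0$. In each connected component, the sums at the left vertices and the
sums at the right vertices have the same total. As $\alpha_j\neq0$, the two
stationary vertices lie in the same component. Take a simple path from the left
one to the right one, and let $y_0,\ldots,y_{2\ell}$ be its edges. Then (a)
holds. For (b), the edges $y_{2i},y_{2i+1}$ meet at a right vertex, and the edges
$y_{2i+1},y_{2i+2}$ meet at a left vertex.
\end{proof}

\begin{remark}
Lemma~\ref{lem:segment} is a counterpart for segments of the pointwise
description of $\F$ by \citet[Theorem~5.2]{FR2023}. Convoys with $A_C\equiv0$
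correspond to the groups of `zero-type' neurons of \citet{Simsek2021}.
\end{remark}

\begin{remark}
\label{rem:shortcut}
Relays with $\ell>0$ cannot be ignored. The following is a chain of length 3 for
the function $\tanh(x)$, where we list $(a_i,b_i)$ for three units and all biases
are zero:
\[
\begin{array}{c|ccc}
 v^0 & (1,1)   & (0,0) & (0,0)\\
 v^1 & (1,1)   & (1,1) & (-1,1)\\
 v^2 & (-1,-1) & (1,1) & (1,-1)\\
 v^3 & (-1,-1) & (0,0) & (0,0)
\end{array}
\]
In each segment one unit is stationary and the other two cancel. The chain
negates the first unit in three segments, whereas copying it to an unused unit
and back takes five.
\end{remark}

\section{Feature Tracking}
\label{sec:tracking}

We now follow the features along a chain $v^0,\ldots,v^{2n}$ of even length, with
$n\geq1$. The idea is to assign each feature to one unit in each segment, and to
record every change of assignment as a transposition.

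\begin{definition}[Tracking]
A \emph{tracking} of the chain is a choice of a relay $y_0,\ldots,y_{2\ell}$ for
each feature $j$ at each odd time $t$. We call $y_0$ the \emph{holder} of $j$ in
segment $t$, and $y_{2\ell}$ its holder in segment $t+1$. For any time $0<t<2n$,
odd or even, there is a \emph{handover} of $j$ at time $t$ if its holders in
segments $t$ and $t+1$ differ.
\end{definition}

Each segment has exactly one odd endpoint. Hence each feature has exactly one
holder in each segment, and this holder is stationary at the feature's site.

Place $h$ distinct \emph{labels} on the units. In segment 1, put the
\emph{feature label} $j$ on the holder of feature $j$, and put $k$ \emph{spare
labels} on the other units. At each handover, swap the labels of the old and new
holders. Both of these units are at the feature's site at that time. It follows
that simultaneous handovers involve disjoint pairs of units, that label $j$ is
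always on the holder of $j$, and that each handover swaps a feature label with a
spare label. It also follows that the site of a label at time $t$ is the same
before and after the swaps.

The \emph{handover graph} $G$ is the multigraph whose vertices are the labels,
with one edge for each handover, joining the two labels swapped.

\begin{lemma}
\label{lem:charging}
Suppose that a tracking of $v^0,\ldots,v^{2n}$ has no handover at time $2n-1$.
\begin{enumerate}[label=(\roman*)]
\item There are at most $(n-1)k$ handovers.
\item If the units of $v^0$ have distinct sites, then edges can be added to $G$
to give a multigraph $G^+$ in which every connected component containing $\kappa$
spare labels has at most $(n-1)\kappa$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $G^+$ in stages $e=1,\ldots,n-1$, charging each edge to a spare
label. Stage $e$ accounts for the handovers at times $2e-1$ and $2e$.

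Call a spare label \emph{busy} in stage $e$ if it is swapped at time $2e-1$, and
\emph{idle} otherwise. Let $\lambda$ be busy, and let $y_0,\ldots,y_{2\ell}$,
with $\ell\geq1$, be the relay of its handover. Then $\lambda$ is on $y_{2\ell}$
in segment $2e-1$ and on $y_0$ in segment $2e$. For $0<i<2\ell$, the unit $y_i$
holds no feature in either segment: it is not a holder of the feature being
handed over, and at time $2e-1$ it is not at the site of any other feature. So
$y_i$ bears the same idle label $\lambda_i$ in both segments. Put
$\lambda_0=\lambda_{2\ell}=\lambda$. By the definition of a relay, for
$0\leq i<\ell$,
\begin{align}
    \lambda_{2i}\text{ and }\lambda_{2i+1}
        &\text{ share a site at time }2e, \label{eq:after}\\
    \lambda_{2i+1}\text{ and }\lambda_{2i+2}
        &\text{ share a site at time }2e-2. \label{eq:before}
\end{align}

By \eqref{eq:after} with $i=0$, every site occupied by a spare label at time $2e$
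is occupied by an idle label. Choose one idle label at each such site as its
\emph{leader}, and proceed as follows.
\begin{enumerate}
\item Charge each handover at time $2e-1$ to the busy label that it swaps.
\item Charge each handover at time $2e$ to the leader of the site where it
occurs. There is at most one such handover at each site.
\item For each idle label that is not a leader, add an edge joining it to the
leader of its site at time $2e$, and charge the new edge to this non-leader.
\end{enumerate}
Each spare label is charged at most once per stage, and every handover is
charged. This proves (i).

For (ii), it suffices to show that each edge is charged to a label in its own
component of $G^+$. This is immediate for rules 1 and 3. For rule 2, it follows
from this claim: for $e=0,\ldots,n-1$, \emph{spare labels sharing a site at time
$2e$ are connected in $G^+$}.

We prove the claim by induction. For $e=0$, no two labels share a site. Let
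$e\geq1$. Idle labels sharing a site at time $2e$ are connected by rule 3. For a
busy label $\lambda$, consider the sequence
$\lambda_1,\lambda_2,\ldots,\lambda_{2\ell}=\lambda$ above. Each pair
$\lambda_{2i+1},\lambda_{2i+2}$ is connected by \eqref{eq:before} and the
induction hypothesis. Each pair $\lambda_{2i},\lambda_{2i+1}$ with $1\leq i<\ell$
consists of idle labels, so it is connected by \eqref{eq:after} and rule 3. Thus
$\lambda$ is connected to $\lambda_1$, an idle label that shares its site at time
$2e$. Every spare label is therefore connected to the leader of its site, which
proves the claim.
\end{proof}

We will compare this upper bound with a classical lower bound on transitive
factorisations of permutations \citep[see, e.g.,][]{Goulden1997}. We include the
standard proof.

\begin{lemma}
\label{lem:transpositions}
Suppose that $E$ transpositions, viewed as edges, form a connected multigraph on
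$q$ points, and that their product in some order has $c$ cycles, counting fixed
points. Then $E\geq q+c-2$.
\end{lemma}

\begin{proof}
Starting from the identity, multiply by the transpositions one at a time. Each
one either joins two cycles or splits one. Let $J$ and $S$ count the joins and
splits, so that $c=q-J+S$. Each cycle of a partial product lies within a
component of the edges used so far. Hence each of the $q-1$ edges that merge two
components is a join. Therefore $J\geq q-1$, and $E=J+S=2J+c-q\geq q+c-2$.
\end{proof}

\section{Exact Diameter}
\label{sec:diameter}

In this section, we set up a way of constructing chains
(Lemma~\ref{lem:rounds}), and then determine the diameter of every reducible
class (Theorem~\ref{thm:diameter}).

\begin{definition}[Lean parameters and rounds]
A parameter in $\F$ is \emph{lean} if its output bias is $\delta$, each feature
$j$ has a unit $i$, its \emph{carrier}, with
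$(a_i,b_i,c_i)=\pm(\alpha_j,\beta_j,\gamma_j)$, and the remaining $k$ units have
outgoing weight zero. These remaining units are \emph{free}, and their positions
are arbitrary. The \emph{placement} of a lean parameter records the carrier and
the sign of each feature. A \emph{round} changes a placement by sending some
distinct features to distinct free units, with any chosen signs. Their former
carriers become free.
\end{definition}

\begin{lemma}
\label{lem:rounds}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every $v\in\F$ is within distance $1$ of a lean parameter with the same
positions, which we call a \emph{lean form} of $v$.
\item If $u$ and $u'$ are lean, and $R$ rounds turn the placement of $u$ into
that of $u'$, then $\dist(u,u')\leq2R+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
With positions fixed, the network's function is linear in the outgoing weights
and the output bias. So the segment between two members of $\F$ with the same
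positions lies in $\F$.

For (i), Lemma~\ref{lem:segment} applied to the constant segment at $v$ shows
that each feature $j$ has some unit $i$ at its site. Choose one such unit for
each $j$ and set $a_i=\sign(b_i)\alpha_j$. Set all other outgoing weights to
zero, and set $d=\delta$.

For (ii), we implement each round in two segments. First, move each receiving
unit to the required position $\pm(\beta_j,\gamma_j)$. This preserves the
function because these units have outgoing weight zero. Second, with positions
fixed, change their outgoing weights to $\pm\alpha_j$ and those of the former
carriers to zero. After all $R$ rounds, one more segment moves the free units to
their positions in $u'$.
\end{proof}

\begin{theorem}
\label{thm:diameter}
Let $w\in\W_h$ have rank $r<h$. Then
\[
    \diam\F=4\ceil{\frac{r}{h-r}}+3.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Given $v,v'\in\F$, take lean forms $u,u'$. Call the carrier of a feature in $u'$
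its \emph{target}. Divide the features into $\ceil{r/k}$ batches of size at most
$k$. Starting from the placement of $u$, process each batch in two rounds, where
$T$ denotes the set of targets of the batch.
\begin{enumerate}
\item Suppose that $s$ units of $T$ are currently carriers. Then there are
$k-(|T|-s)\geq s$ free units outside $T$. Send the $s$ features carried in $T$ to
such units.
\item All units of $T$ are now free. Send each feature of the batch to its
target, with its sign in $u'$.
\end{enumerate}
Features of earlier batches are on their own targets, outside $T$, so they are
not disturbed. After $2\ceil{r/k}$ rounds we have the placement of $u'$. By
Lemma~\ref{lem:rounds},
\[
    \dist(v,v')\leq1+\bigl(4\ceil{r/k}+1\bigr)+1.
\]

\emph{Lower bound.}
Define $z,z'\in\F$ by giving their units $(a_i,b_i,c_i)$ as follows:
\[
\begin{array}{l|cc}
 & z & z'\\ \hline
 \text{unit }j\quad(1\leq j\leq r)
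    & (\alpha_j,\beta_j,\gamma_j) & (-\alpha_j,-\beta_j,-\gamma_j)\\
 \text{unit }r+i\quad(1\leq i\leq k)
    & (1,0,i) & (-1,0,-i)
\end{array}
\]
Both have output bias $\delta-\sum_{i=1}^k\tanh(i)$. We show that
$\dist(z,z')\geq4\ceil{r/k}+3$.

In each of $z$ and $z'$, the sites are distinct and all outgoing weights are
nonzero. On a segment in $\F$ with either of them as an endpoint, every convoy is
therefore a single unit with $A_C\not\equiv0$. By Lemma~\ref{lem:segment}(ii),
every unit is stationary on such a segment. Since $z$ and $z'$ have different
positions, $\dist(z,z')\geq3$. This settles the case $r=0$.

Now let $r\geq1$ and $m=\ceil{r/k}-1$, so that $r>mk$. Suppose for a
contradiction that $\dist(z,z')\leq4m+6$. Take a chain from $z$ to $z'$ of length
exactly $4m+6$ and delete its first and last segments. This leaves a chain
$v^0,\ldots,v^{2n}$ with $n=2m+2$, in which $v^0$ has the positions of $z$ and
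$v^{2n}$ has those of $z'$. Choose a tracking, using Lemma~\ref{lem:relay}. We
count edges in three steps.
\begin{enumerate}
\item
There is no handover at time $2n-1$, since the first two units of its relay would
share a site in $v^{2n}$. The sites of $v^0$ are also distinct. So
Lemma~\ref{lem:charging}(ii) gives a multigraph $G^+\supseteq G$ in which a
component with $\kappa$ spare labels has at most $(2m+1)\kappa$ edges.

\item
Unit $j$ is the only unit at the site of feature $j$ at times $0$ and $2n$. It is
therefore the holder of $j$ in both segment $1$ and segment $2n$. Hence the
chronological product $\pi$ of all the label swaps fixes every feature label.
Moreover, every feature $j$ has a handover. Otherwise unit $j$ would be
stationary in every segment, yet $b_j$ changes from $\beta_j$ to $-\beta_j$.
Thus every component of $G$ contains a spare label.

Consider a component of $G$ with $\rho_0$ feature labels and $\kappa_0\geq1$
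spare labels. The restriction of $\pi$ to this component is the product of the
component's edges, and it has at least $\rho_0+1$ cycles. By
Lemma~\ref{lem:transpositions}, the number of these edges is at least
\[
    (\rho_0+\kappa_0)+(\rho_0+1)-2=2\rho_0+\kappa_0-1.
\]

\item
Consider a component of $G^+$ with $\rho$ feature labels and $\kappa$ spare
labels. If it is made up of $g$ components of $G$, then it contains at least
$g-1$ added edges. By step 2, it has at least
$(2\rho+\kappa-g)+(g-1)$ edges in all. By step 1,
\[
    2\rho+\kappa-1\leq(2m+1)\kappa.
\]
That is, $2\rho\leq2m\kappa+1$. As $\rho$ is an integer, $\rho\leq m\kappa$.
\end{enumerate}
Summing over the components of $G^+$ gives $r\leq mk$, a contradiction. Hence
$\dist(z,z')\geq4m+7=4\ceil{r/k}+3$.
\end{proof}

\begin{remark}
\label{rem:seven}
A round is a set of simultaneous `blank-exchange manoeuvres' in the sense of
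\citet{FR2023}, with adjacent segments merged as in that paper. When
$1\leq r\leq h/2$ there is a single batch, and our upper bound construction is
essentially the seven-segment path of \citet[Theorem~6.3]{FR2023}. The lower
bound shows that repeating it in batches is optimal in the worst case for every
$r$ and $h$. Neither the shortcuts of Remark~\ref{rem:shortcut} nor the unused
capacity in an incomplete batch can save a segment between $z$ and $z'$.
\end{remark}

\section{Pairwise Distances}
\label{sec:distance}

The diameter is attained by negating every unit. Other rearrangements can be much
cheaper, and in this section we estimate the cost of each one.

\begin{definition}[Displacement]
Let $u,u'\in\F$ be lean. A feature is \emph{displaced} if its carrier or its sign
differs between $u$ and $u'$. The \emph{displacement graph} has as vertices all
units except the carriers of undisplaced features. For each displaced feature, it
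has an arc from the carrier in $u$ to the carrier in $u'$, which is a loop if
only the sign differs. The \emph{displacement} $\mu(u,u')$ is the number of arcs
plus the number of directed cycles, counting loops as cycles.
\end{definition}

All in-degrees and out-degrees in this graph are at most one, and the vertices of
out-degree zero are the free units of $u$. So the graph is a disjoint union of
cycles and exactly $k$ directed paths, each ending at a free unit. We call a path
\emph{trivial} if it has no arcs.

\begin{theorem}
\label{thm:distance}
Let $w\in\W_h$ have rank $r<h$, and let $k=h-r$. For lean $u,u'\in\F$ with
$\mu=\mu(u,u')$,
\[
    2\ceil{\mu/k}-1\;\leq\;\dist(u,u')\;\leq\;2\ceil{\mu/k}+5.
\]
Consequently, if $v,v'\in\F$ are arbitrary and $u,u'$ are any lean forms of them,
then $\dist(v,v')$ differs from $2\ceil{\mu(u,u')/k}+2$ by at most $5$.
\end{theorem}

\begin{proof}
The last statement follows from the displayed bounds by
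Lemma~\ref{lem:rounds}(i) and the triangle inequality. The bounds are clear if
$u=u'$, so assume that $L=\dist(u,u')\geq1$.

\emph{Lower bound.}
Pad a shortest chain to $v^0,\ldots,v^{2n}$, where $n=\ceil{L/2}+1\geq2$, so that
$v^0=v^1=u$ and $v^{2n-1}=v^{2n}=u'$. In a lean parameter, the carrier of a
feature is the only unit at its site with nonzero outgoing weight. By
Lemma~\ref{lem:segment}(i), the carrier is stationary on every segment in $\F$
with that parameter as an endpoint. So at times $1$ and $2n-1$ we may take each
relay to consist of the carrier alone. Complete this choice to a tracking. There
is no handover at time $2n-1$, so by Lemma~\ref{lem:charging}(i) there are at
most $k\ceil{L/2}$ handovers.

The first and last holders of each feature are its carriers in $u$ and $u'$. A
feature with no handover has the same stationary holder throughout, so it is not
displaced. Next, take a cycle of the displacement graph, and among its features
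take one whose first handover is earliest. Just before this handover, every unit
of the cycle holds a feature, so the new holder is outside the cycle. This
feature therefore needs a second handover. Altogether there are at least $\mu$
handovers. Hence $\ceil{L/2}\geq\ceil{\mu/k}$, and $L\geq2\ceil{\mu/k}-1$.

\emph{Upper bound.}
By Lemma~\ref{lem:rounds}(ii), it suffices to reach the placement of $u'$ in
$\ceil{\mu/k}+2$ rounds. We work with the displacement graph from the current
placement to that of $u'$, using two operations.
\begin{itemize}
\item To \emph{advance} a nontrivial path, send the feature of its last arc to
the free unit at its end, with its sign in $u'$. The path loses one arc.
\item To \emph{open} a cycle using a trivial path, send one feature of the cycle
to the unit of that path. The cycle and the trivial path become a single path
with the same number of arcs.
\end{itemize}
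Each operation lowers the displacement by one, and operations on disjoint
components can share a round. We proceed in four phases.
\begin{enumerate}
\item
While there are at least as many cycles as trivial paths, perform a round that
advances every nontrivial path and uses every trivial path to open a different
cycle. Each such round lowers the displacement by exactly $k$. Suppose there are
$R_0$ of these rounds, and put $q=\ceil{\mu/k}-R_0\geq0$.

\item
There are now fewer cycles than trivial paths. Open all of them in one round. The
graph then consists of $k$ paths, with at most $kq$ arcs in total.

\item
Use one round to make every path have at most $q$ arcs. We plan its moves in
sequence. While some path $Q=(y_0\to\cdots\to y_\ell)$ has $\ell>q$ arcs, another
path $P$ must have fewer than $q$. Send the feature on $y_q$ to the free unit at
the end of $P$. This replaces $P$ and $Q$ by the paths
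\[
    y_0\to\cdots\to y_q
    \qquad\text{and}\qquad
    P\to y_{q+1}\to\cdots\to y_\ell.
\]
Paths with exactly $q$ arcs are never altered, and each step increases their
number, so the process terminates.

Each newly freed unit ends a path with exactly $q$ arcs, so it never receives a
feature. Each moved feature lies among the first $q$ arcs of its new path, and
later steps preserve this property, so it is never moved again. Thus the planned
moves send distinct features to distinct units that were free at the start of the
phase. They form a single round.

\item
Perform $q$ rounds, each advancing every nontrivial path.
\end{enumerate}
No displaced feature remains, and we have used $R_0+2+q=\ceil{\mu/k}+2$ rounds.
\end{proof}

\begin{remark}
\label{rem:alias}
The number of displaced items plus the number of cycles is the familiar cost of
permuting data using temporary storage. The balancing in phase 3 adapts the
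construction of alias tables for sampling from a discrete distribution
\citep{Walker1977}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Our results give the following picture of travel within a reducible functional
equivalence class.
\begin{itemize}
\item The diameter depends only on the proportion of redundant units. It does not
depend on the values of the weights or on the input and output dimensions.
\item For integers $r,m\geq1$, every pair of equivalent parameters can be joined
by $4m+3$ segments if and only if $h\geq r+\ceil{r/m}$. Any fixed proportion of
redundant units therefore gives a bounded diameter, and widths beyond $2r$ give
no further improvement.
\item Signs matter. With the free units fixed, cyclically permuting $r\geq2$
features has displacement $r+1$, while negating all of them has displacement
$2r$. When $r/k$ is large, the second task takes about twice as many segments.
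\end{itemize}

\paragraph{Other architectures.}
The logistic function equals $(1+\tanh(z/2))/2$. Logistic networks are thus
related to hyperbolic tangent networks by an invertible linear change of
parameters, and both theorems hold for them as well. More generally, the
transfers used in our upper bounds are available for any nonlinearity, with sign
changes allowed when it is odd. The lower bounds depend on
Lemma~\ref{lem:segment}, which we have not established for deeper networks or for
other nonlinearities.

\paragraph{Loss landscapes.}
Consider a student of width $h$ learning a teacher of rank $r<h$, under the
population squared loss with an input distribution of full support. The set of
global minima is exactly a reducible functional equivalence class, so
Theorem~\ref{thm:diameter} gives the exact worst-case number of segments needed
to join two global minima at zero loss. With finite data, or with some tolerance
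for increased loss, paths may leave the class. Our upper bounds then still apply
to equivalent parameters, but shorter paths may exist.

\section{Conclusion}
\label{sec:conclusion}

We have determined the diameter of every reducible functional equivalence class
of single-hidden-layer hyperbolic tangent networks, and all distances within
these classes up to an additive constant. The known bound of 7 segments is one
case of the formula $4\lceil r/(h-r)\rceil+3$. The matching lower bound comes from
reading an arbitrary piecewise linear path as a product of transpositions, whose
number is limited by the supply of redundant units.

\appendix

\section{Networks with several inputs and outputs}
\label{apx:multidim}

Consider networks with $N\geq1$ inputs and $M\geq1$ outputs, so that
\[
    f_w(x)=d+\sum_{i=1}^h a_i\tanh(b_i\cdot x+c_i),
    \qquad a_i,d\in\R^M,\quad b_i,x\in\R^N,\quad c_i\in\R.
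\]
Positions now lie in $\R^{N+1}$. Theorems~\ref{thm:diameter}
and~\ref{thm:distance} hold as stated, with the following changes to the proofs.

\paragraph{Signs.}
Following \citet[Appendix~A]{FR2023}, define $\sign(b)$ for $b\neq0$ as the sign
of the first nonzero coordinate of $b$. In \eqref{eq:features}, normalise so that
$\sign(\beta_j)=1$. The proofs use only that $\sign(b)\in\{-1,1\}$ and
$\sign(-b)=-\sign(b)$ for $b\neq0$.

\paragraph{Independence.}
The first part of the proof of Lemma~\ref{lem:segment} needs the linear
independence of the constant function $1$ and the functions
$\tanh(b_i\cdot x+c_i)$, where the $b_i$ are nonzero and the $(b_i,c_i)$ are
distinct up to sign. Choose $\xi\in\R^N$ that is not orthogonal to any $b_i$ or
to any nonzero vector of the form $b_i\pm b_l$. The pairs $(b_i\cdot\xi,c_i)$
then satisfy the hypotheses of Lemma~\ref{lem:independence}, so restricting to
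the line $\R\xi$ proves the independence. The second part of that proof uses
Lemma~\ref{lem:independence} in the scalar variable $s$, and needs no change.
Both parts are applied to each output coordinate.

\paragraph{Vector outgoing weights.}
In Lemma~\ref{lem:relay}, the edge weights lie in $\R^M$, and the argument uses
only addition and $\alpha_j\neq0$. In the definition of $z$ and $z'$, give the
constant units outgoing weights $\eta$ and $-\eta$ respectively, for any nonzero
$\eta\in\R^M$, and take the output bias to be
$\delta-\eta\sum_{i=1}^k\tanh(i)$. Lemma~\ref{lem:rounds} holds with the same
proof. The remaining arguments concern only sites, labels, and placements, and do
not involve the dimensions.

\end{document}
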